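# Finite length of an implicit Newton-like inertial system and its discretization in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the implicit Newton-like inertial system of Tan, Hu and Fang, with damping parameter $\alpha$ and extrapolation parameter $\gamma$, without using an inner product. For every continuous accretive operator with a zero on a finite-dimensional normed space, we prove that the trajectory has finite length if $\alpha>\gamma+1$. If $\alpha>\gamma+2$, the residual has a nonincreasing integrable majorant. Both thresholds are sharp, and the bounds are uniform over all operators and norms of a given dimension. No potential, error bound or Kurdyka–Łojasiewicz property is assumed. The same conclusions hold for the discretization of the system, for the fast Krasnoselskii–Mann method, and for their geodesic versions on Hadamard manifolds. No Mann-type iteration admits a better asymptotic residual guarantee, even on the real line.

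## 1 Introduction

Let $X$ be a real normed space and let $B:X\to X$ satisfy $\operatorname{zer}B:=B^{-1}(0)\ne\emptyset$. We consider the problem

$$\text{find } x^*\in X \text{ such that } Bx^*=0. \tag{1}$$

Two instances motivate us. In the first, $X$ is Euclidean and $B=\mathcal A_\eta$ is the Yosida regularization of a maximally $\rho$-comonotone operator $\mathcal A$, so that (1) is equivalent to $0\in\mathcal Ax^*$. In the second, $B=Id-T$ with $T$ nonexpansive for a non-Euclidean norm, as in Markov decision processes and stochastic games.

Su et al. [2] modelled Nesterov's method by the equation $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$. To reduce its oscillations, Attouch et al. [3] added a Hessian-driven damping term. Alecsa et al. [4] obtained a similar effect by evaluating the gradient at an extrapolated point. For monotone operators, the Hessian term becomes the Newton-like correction $\frac d{dt}B(x(t))$; see Attouch and László [5] and Boţ et al. [6]. Discretization leads to the fast Krasnoselskii–Mann method of Boţ and Nguyen [7], which Boţ et al. [8] generalized to

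$$z_{n+1}=z_n+\frac{\theta}{n+\sigma}(Tz_n-z_n)+\Big(1-\frac{\alpha}{n+\sigma}\Big)(Tz_n-Tz_{n-1}). \tag{2}$$

Tan, Hu and Fang [1] made the correction implicit. For $B=\mathcal A_\eta$ they introduced the system

$$\ddot x(t)+\frac\alpha t\dot x(t)+\frac\beta tB(z(t))=0,\qquad z(t):=x(t)+\frac t\gamma\dot x(t), \tag{3}$$

where $t\ge t_0>0$ and $\alpha,\beta,\gamma>0$, together with the algorithm

$$x_{n+1}=x_n+\Big(1-\frac\alpha n\Big)(x_n-x_{n-1})-\frac\beta nBz_n,\qquad z_n:=x_n+\frac n\gamma(x_n-x_{n-1}). \tag{4}$$

In a Hilbert space, for $\alpha>\gamma+2$ and $\eta>\max\{-2\rho,0\}$, they proved weak convergence, $o(1/t)$ rates for the velocity and the residual, and

$$\int_{t_0}^\infty t\|\dot x(t)\|^2dt<\infty,\qquad \int_{t_0}^\infty t\|Bz(t)\|^2dt<\infty. \tag{5}$$

They obtained matching results for (4).

Two questions remain. First, does the Newton-like term control oscillations? The estimates (5) allow $\|\dot x(t)\|=1/(t\log t)$, and hence infinite length. The meaning of this damping for general monotone operators is described as an open problem in [8], and Ryu [9] showed that Nesterov's flow with $\alpha=3$ can have infinite length. The usual proofs of finite length rest on the Kurdyka–Łojasiewicz inequality [10] or on self-contractedness [11–14]. Here there is no potential, and trajectories need not be self-contracted.

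Second, does the theory need an inner product? The analyses in [1, 6–8] use quadratic Lyapunov functions. For a general norm, the standard accelerated method is Halpern's iteration, whose residual is $O(1/n)$ [16, 17]. Its iterates can diverge even in the plane (Example 4).

This paper answers both questions in finite dimension. Let $B$ be continuous and accretive for an arbitrary norm, and let $R$ bound the distances of $x(t_0)$ and $z(t_0)$ from some zero of $B$. We prove the following.

- **Finite length.** If $\alpha>\gamma+1$, then $x(t)$ and $z(t)$ converge to a zero of $B$, and
$$\int_{t_0}^\infty\sup_{s\ge t}\|\dot x(s)\|\,dt\le C(\alpha,\gamma,\dim X)\,R.$$
- **Integrable residuals.** If $\alpha>\gamma+2$, then $z$ also has finite length, and
$$\int_{t_0}^\infty\sup_{s\ge t}\|Bz(s)\|\,dt<\infty.$$
- **Algorithms.** The discrete analogues hold for (4) and (2), and in a class of geodesic spaces that contains all Hadamard manifolds.
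- **Sharpness.** Neither threshold for (3) can be lowered, and finite dimension is necessary. Every positive nonincreasing summable sequence is a residual lower bound for all Mann-type iterations on some one-dimensional problem.

The implicit form of (3) is what makes this possible. With $a:=\alpha-\gamma-1$, it reads

$$\dot x=\frac\gamma t(z-x),\qquad \dot z=\frac at(x-z)-\frac\beta\gamma Bz. \tag{6}$$

This is a Halpern flow whose anchor $x$ is a running average of $z$; a related two-sequence form appears in [18]. We show that, on any long arc, the distance to a suitable nearby approximate zero has total variation at most a constant times the diameter of the arc. We then show that this property forces finite length. The second step follows Zolotov's strategy [14] of extracting from a long curve a point configuration that the space cannot contain. Our hypothesis is different, since the distance need not be monotone.

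Section 2 contains the definitions and the length criterion. Sections 3 and 4 treat the dynamical system and the algorithms. Section 5 gives the examples, and Section 6 concludes.

## 2 Notations and preliminaries

We write $d$ for the distance in a metric space. A map is nonexpansive if it is $1$-Lipschitz.

**Definition 1.** An operator $B$ on a normed space $X$ is *accretive* if
$$\|p-q\|\le\|p-q+\lambda(Bp-Bq)\|\qquad\text{for all } p,q\in X,\ \lambda>0.$$

In a Euclidean space, accretive means monotone. If $T$ is nonexpansive, then $Id-T$ is accretive.

If $\mathcal A$ is maximally $\rho$-comonotone and $\eta>\max\{-\rho,0\}$, then $\mathcal A_\eta$ is everywhere defined, has the same zeros as $\mathcal A$, and is $(\rho+\eta)$-cocoercive; see [19] and [1, Section 2]. In particular, $\mathcal A_\eta$ is continuous and accretive, and $Id-2(\rho+\eta)\mathcal A_\eta$ is nonexpansive.

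The next lemma is classical; part (ii) goes back to Kato [20].

**Lemma 1.** *Let $B$ be continuous and accretive on a finite-dimensional normed space.*

(i) *$Id+\tau B$ is onto for every $\tau>0$.*

(ii) *Let $p,q$ be $C^1$ curves and $w=p-q$. If $\dot w=-(Bp-Bq)-\mu(t)w+v(t)$ with $\mu\ge0$, then $\frac d{dt}\|w\|\le-\mu\|w\|+\|v\|$ almost everywhere.*

*Proof.* (i) The map is continuous and does not decrease distances. Its range is therefore closed, and it is open by invariance of domain.

(ii) As $\delta\downarrow0$,
$$w(t-\delta)=(1+\delta\mu)w(t)+\delta(Bp-Bq)-\delta v+o(\delta).$$
Accretivity gives $\|w(t-\delta)\|\ge(1+\delta\mu)\|w(t)\|-\delta\|v\|+o(\delta)$. This proves the claim wherever $\|w\|$ is differentiable. ∎

**Definition 2** ([21]). A *conical bicombing* on a metric space assigns to all points $p,q$ and all $\lambda\in[0,1]$ a point $[p,q]_\lambda$ such that $[p,q]_0=p$, $[p,q]_1=q$, and
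$$d([p,q]_\lambda,[p,q]_{\lambda'})=|\lambda-\lambda'|\,d(p,q),$$
$$d([p,q]_\lambda,[p',q']_\lambda)\le(1-\lambda)d(p,p')+\lambda d(q,q').$$

Taking $p'=q'=w$ gives $d([p,q]_\lambda,w)\le(1-\lambda)d(p,w)+\lambda d(q,w)$. Examples are convex subsets of normed spaces, with $[p,q]_\lambda=(1-\lambda)p+\lambda q$, and Hadamard manifolds with their geodesics.

Finite dimension enters through the following property, which is close to the angular total boundedness used in [15].

**Definition 3.** A metric space $X$ *has $N$ directions* if, for every $o\in X$, the set $X\setminus\{o\}$ can be split into at most $N$ classes such that
$$d(y,y')\le d(o,y)-\tfrac34d(o,y') \tag{7}$$
whenever $y,y'$ lie in one class and $d(o,y')\le d(o,y)$.

**Lemma 2.** *Every subset of an $n$-dimensional normed space has $17^n$ directions. Every bounded subset $E$ of a complete Riemannian manifold has finitely many directions.*

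*Proof.* By the usual volume bound, the unit sphere of the normed space splits into at most $17^n$ sets of diameter at most $1/4$. Let $y=o+Ru$ and $y'=o+R'u'$, with $u,u'$ in one such set and $R'\le R$. Then $y-y'=(R-R')u+R'(u-u')$, which gives (7).

In the manifold, compactness gives $L$ such that $\exp_o$ is $L$-Lipschitz on the ball of radius $\operatorname{diam}E$ for every $o\in E$. Write $y=\exp_o(Ru)$ with $R=d(o,y)$, and split the unit tangent sphere into sets of diameter at most $1/(4L)$. The triangle inequality through $\exp_o(R'u)$ gives (7). ∎

We now state the length criterion. Let $Z_k\subset S_k$, $k\ge0$, be nonempty compact subsets of a metric space, with $S_k\cap S_{k+1}\ne\emptyset$. Put $\ell_k:=\operatorname{diam}S_k$. For a finite interval $I$ of integers and a point $y$, define

$$S(I):=\bigcup_{k\in I}S_k,\qquad Z(I):=\bigcup_{k\in I}Z_k,\qquad D(I):=\operatorname{diam}S(I),\qquad \ell(I):=\sum_{k\in I}\ell_k,$$
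$$V_y(I):=\sum_{k\in I}\Big(\max_{S_k}d(\cdot,y)-\min_{S_k}d(\cdot,y)\Big).$$

Since consecutive sets meet,
$$|d(p,y)-d(p',y)|\le V_y(I)\qquad\text{for all }p,p'\in S(I). \tag{8}$$
Throughout the paper, $\varepsilon:=1/100$.

**Proposition 3.** *Let $X$ have $N$ directions. Suppose that there are an integer $m\ge1$ and a constant $K\ge1$ with the following properties.*

(H1) *For all $k\ge m$, $p\in S_k$ and $w\in X$,*
$$d(p,w)\le\max_{z\in Z([k-m,k])}d(z,w)+\varepsilon D([k-m,k]).$$

(H2) *For all $i\ge0$, $k\ge i+m$ and $p\in Z_k$, there is $y\in X$ with*
$$d(y,p)\le\varepsilon D([i,k]),\qquad V_y([i,k-1])\le KD([i,k]).$$

*Then $\ell(I)\le\Lambda^{6N+1}D(I)$ for every $I$, where $\Lambda:=300(2K+1)+3m+3$.*

*Proof.* For $M\ge1$, call $I$ *$M$-tight* if $\ell(I)>MD(I)$, while $\ell(J)\le MD(J)$ for every proper final segment $J$ of $I$. Such an interval has $D(I)>0$. Removing its first index shows that $\ell(I)\le(M+1)D(I)\le2MD(I)$.

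Any interval $I$ can be cut into $M$-tight intervals and a possibly empty remainder on which $\ell\le MD(I)$. To do so, repeatedly remove the shortest final segment $J$ with $\ell(J)>MD(J)$.

*Step 1: passing to a subinterval.* Let $I=[i,j]$ be $\Lambda M$-tight and put $D:=D(I)$. Let $W$ be a nonnegative additive function of intervals with $W(I)\le D$. We claim that there are points $y,y'$ within $\varepsilon D$ of $S(I)$, and an $M$-tight interval $J\subset I$, such that
$$d(y,y')\ge D/4,\qquad (W+V_y+V_{y'})(J)\le\varepsilon D(J). \tag{9}$$

Let $k$ be the largest index with $\ell([k,j])\ge\Lambda MD/3$. Each term of $\ell(I)$ is at most $D$, so
$$\ell([i,k-1])>(2\Lambda M/3-1)D,\qquad\text{and hence}\qquad k-i>2m.$$
Thus $[k,j]$ is a proper final segment, and tightness gives $D([k,j])\ge D/3$. Applying (H1) twice gives
$$\operatorname{diam}Z([k-m,j])\ge(1/3-2\varepsilon)D.$$

Apply (H2) to two points realizing this diameter. We obtain $y,y'$ with $d(y,y')\ge(1/3-4\varepsilon)D\ge D/4$. On $I':=[i,k-m-1]$ they satisfy
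$$(W+V_y+V_{y'})(I')\le(2K+1)D.$$

Cut $I'$ into $M$-tight intervals $J$ and a remainder. Since $\ell(I')\ge(2\Lambda M/3-1-m)D$,
$$\sum_JD(J)\ge\frac{\ell(I')-MD}{2M}\ge\Big(\frac\Lambda3-\frac m2-1\Big)D\ge\frac{2K+1}{\varepsilon}D.$$
Comparing the last two displays shows that some $J$ satisfies (9).

*Step 2: a forbidden configuration.* Put $n:=6N+1$ and suppose that $\ell(I)>\Lambda^nD(I)$. Then $I$ has a $\Lambda^n$-tight final segment $I_0$. Apply Step 1 $n$ times, starting with $W=0$ and replacing $W$ by $W+V_y+V_{y'}$ each time. This yields intervals $I_0\supset\dots\supset I_n$, with $D_r:=D(I_r)$, and pairs $y_r,y_r'$ for $0\le r<n$, such that
$$V_{y_r}(I_s)+V_{y_r'}(I_s)\le\varepsilon D_s\qquad(r<s).$$

Fix $o\in S(I_n)$. After exchanging $y_r$ and $y_r'$ if necessary,
$$D_r/8\le R_r:=d(o,y_r)\le(1+\varepsilon)D_r.$$
The point $y_s$ is within $\varepsilon D_s$ of $S(I_s)$, and $o\in S(I_s)$. Using (8) and $D_s\le D_r$, we get for $r<s<n$
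$$d(y_r,y_s)\ge R_r-2\varepsilon D_s\ge R_r-R_s/6,\qquad R_s\le9R_r. \tag{10}$$

Seven of the points $y_r$ lie in one class at $o$. Take two of them, with $r<s$. If $R_s\le R_r$, then (7) contradicts (10). Hence $R_s>R_r$, and (7) and (10) give
$$R_r-R_s/6\le R_s-\tfrac34R_r,\qquad\text{that is,}\qquad R_s\ge\tfrac32R_r.$$
The last of the seven radii is therefore at least $(3/2)^6>9$ times the first. This contradicts (10). ∎

Finally, we record an elementary summation fact.

**Lemma 4.** *Let $t_k=2^kt_0$, and suppose that $0\le\varphi\le\mu_k/t_k$ on $[t_k,t_{k+1})$ for all $k$. Then*
$$\int_{t_0}^\infty\sup_{s\ge t}\varphi(s)\,dt\le2\sum_k\mu_k.$$
*The same holds for sums over integers when $t_0$ is an integer.*

*Proof.* The left side is at most $\sum_kt_k\sum_{j\ge k}\mu_j/t_j$, and $\sum_{k\le j}t_k\le2t_j$. ∎

## 3 Convergence properties of the inertial dynamical system

In this section, $X$ is a finite-dimensional normed space, $B$ is continuous and accretive, and $x^*\in\operatorname{zer}B$. We assume $\beta,\gamma>0$ and $a=\alpha-\gamma-1>0$.

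### 3.1 Existence and uniqueness

**Theorem 5.** *For all Cauchy data, (3) has a unique $C^2$ solution on $[t_0,\infty)$. Both $x(t)$ and $z(t)$ remain in the closed ball about $x^*$ of radius*
$$R:=\max\{\|x(t_0)-x^*\|,\|z(t_0)-x^*\|\}.$$

*Proof.* Peano's theorem gives local solutions of (6). For two solutions, put $f=\|x-\tilde x\|$ and $h=\|z-\tilde z\|$. By Lemma 1(ii),
$$\dot f\le\frac\gamma t(h-f),\qquad \dot h\le\frac at(f-h)\qquad\text{a.e.}$$
Hence $\max\{f,h\}$ is nonincreasing, which proves uniqueness. Comparison with the constant solution $(x^*,x^*)$ gives the bound, and therefore global existence. ∎

### 3.2 Convergence analysis

**Theorem 6.** *Let $x$ solve (3) with $\alpha>\gamma+1$. There is a constant $C$, depending only on $\alpha$, $\gamma$ and $\dim X$, for which the following hold.*

(i) $\displaystyle\int_{t_0}^\infty\sup_{s\ge t}\|\dot x(s)\|\,dt\le CR$.

(ii) *$x(t)$ and $z(t)$ converge to the same zero of $B$.*

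(iii) *If $\alpha>\gamma+2$, then*
$$\int_{t_0}^\infty\sup_{s\ge t}\big(\|\dot z(s)\|+\beta\|Bz(s)\|\big)\,dt\le C\big(R+\beta t_0\|Bz(t_0)\|\big).$$

*Proof.* Replacing $B$ by $(\beta/\gamma)B$, we may assume $\beta=\gamma$. Put
$$t_k:=2^kt_0,\qquad Z_k:=z([t_k,t_{k+1}]),\qquad S_k:=Z_k\cup x([t_k,t_{k+1}]).$$
Steps 1–4 verify (H1) and (H2). The constants in these steps depend only on $\alpha$ and $\gamma$.

*Step 1: the anchor is an average.* By (6), for $t\ge\tau$,
$$x(t)=(\tau/t)^\gamma x(\tau)+\gamma t^{-\gamma}\int_\tau^ts^{\gamma-1}z(s)\,ds.$$
So $x(t)$ is within $(\tau/t)^\gamma\|x(\tau)-z(\tau)\|$ of an average of points of $z([\tau,t])$. Taking $\tau=t_{k-m}$ proves (H1) whenever $2^{-\gamma m}\le\varepsilon$. We fix $m\ge1$ satisfying this inequality and also $(a+3)2^{-am}\le\varepsilon$.

*Step 2: a velocity estimate.* Keep $x$ fixed, and let $\zeta$ be any solution on $[\tau,\infty)$ of
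$$\dot\zeta=\frac at(x-\zeta)-B\zeta. \tag{11}$$
The curve $z$ is one such solution. For $\delta>0$, the difference $w(t)=\zeta(t+\delta)-\zeta(t)$ satisfies
$$\dot w=-\big(B\zeta(t+\delta)-B\zeta(t)\big)-\frac a{t+\delta}w+\frac a{t+\delta}\Big(x(t+\delta)-x(t)-\frac\delta t\big(x(t)-\zeta(t)\big)\Big).$$
Apply Lemma 1(ii), multiply by $(t+\delta)^a$ and integrate. Dividing by $\delta$ and letting $\delta\downarrow0$ gives
$$t^a\|\dot\zeta(t)\|\le\tau^a\|\dot\zeta(\tau)\|+a\int_\tau^ts^{a-2}\big(\gamma\|z-x\|+\|\zeta-x\|\big)\,ds. \tag{12}$$

*Step 3: an approximate zero near the trajectory.* Let $k\ge i+m$ and $p=z(t_*)$, with $t_*\in[t_k,t_{k+1}]$. Put $D:=D([i,k])$ and $\tau:=t_{k-m}$.

We first compare a resolvent with the flow, in the spirit of Plant [22]. By Lemma 1(i), there is $\bar y$ with $\bar y+\tau B\bar y=z(\tau)$. Put $q:=\|z(\tau)-\bar y\|$. The curve $w=z-\bar y$ satisfies
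$$\dot w=-(Bz-B\bar y)-\frac w\tau+\frac{z-z(\tau)}\tau+\frac at(x-z).$$
On $[\tau,2\tau]$ we have $\|w\|\ge q-D$, so Lemma 1(ii) gives
$$\frac d{dt}\|w\|\le\frac{-q+(a+2)D}{\tau}.$$
Integrating over this interval yields $-D\le-q+(a+2)D$. Thus
$$\tau\|B\bar y\|=q\le(a+3)D.$$

Now solve (11) with $\zeta(\tau)=\bar y$. By Lemma 1(ii),
$$\|\zeta(t)-z(t)\|\le(\tau/t)^aq,$$
so the solution is global. Set $y:=\zeta(t_*)$. Our choice of $m$ gives $\|y-p\|\le\varepsilon D$.

On $[\tau,t_*]$ we have $\|\zeta-x\|\le(a+4)D$. Also, $\|\dot\zeta(\tau)\|\le CD/\tau$ by (11). Hence (12) gives $\|\dot\zeta(t_*)\|\le CD/\tau$. Using (11) again, and recalling that $m$ is fixed, we obtain
$$t_k\|By\|\le CD. \tag{13}$$

*Step 4: the distance to $y$ has bounded variation.* On $[t_i,t_k]$, put
$$f:=\|x-y\|,\qquad h:=\|z-y\|,\qquad e:=h-f.$$
Then $0\le f,h\le2D$ and $|e|\le D$. By Lemma 1(ii), there are functions $\pi,\pi'\ge0$ such that almost everywhere
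$$\dot f=\frac\gamma te-\pi,\qquad \dot h=-\frac ate+\|By\|-\pi'. \tag{14}$$

The terms in $e$ cancel in $a\dot f+\gamma\dot h$. Integrating this combination and using (13) gives
$$\int_{t_i}^{t_k}(\pi+\pi')\,dt\le CD.$$
Subtracting the equations in (14) gives
$$\frac d{dt}|e|\le-\frac{a+\gamma}t|e|+\|By\|+\pi+\pi',$$
and therefore $\int_{t_i}^{t_k}|e|/t\,dt\le CD$. Returning to (14), we get $\int_{t_i}^{t_k}(|\dot f|+|\dot h|)\,dt\le CD$.

The oscillation of $\|\cdot-y\|$ on $S_j$ is at most
$$\int_{t_j}^{t_{j+1}}(|\dot f|+|\dot h|)\,dt+\min_{[t_j,t_{j+1}]}|e|\le\int_{t_j}^{t_{j+1}}\Big(|\dot f|+|\dot h|+\frac{2|e|}t\Big)dt.$$
Summing over $i\le j<k$ gives $V_y([i,k-1])\le CD$. This proves (H2).

*Step 5: conclusion.* All the sets $S_k$ lie in a ball of radius $R$. Lemma 2 and Proposition 3 give
$$\sum_{k\ge0}\ell_k\le CR, \tag{15}$$
where $C$ now also depends on $\dim X$. Since $\|\dot x\|\le\gamma\ell_k/t_k$ on $[t_k,t_{k+1}]$, Lemma 4 proves (i).

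The diameter of $\bigcup_{j\ge k}S_j$ is at most $\sum_{j\ge k}\ell_j$, which tends to zero. So $x$ and $z$ have a common limit $x_\infty$. By (6), $\dot z\to-Bx_\infty$. Since $z$ is bounded, $Bx_\infty=0$. This proves (ii).

For (iii), apply (12) with $\zeta=z$ and $\tau=t_0$. Together with (6), it gives for $t\in[t_k,t_{k+1}]$
$$t_k\big(\|\dot z(t)\|+\|Bz(t)\|\big)\le C\Big(2^{(1-a)k}t_0\|\dot z(t_0)\|+\sum_{j\le k}2^{(1-a)(k-j)}\ell_j\Big). \tag{16}$$
Here $t_0\|\dot z(t_0)\|\le2aR+t_0\|Bz(t_0)\|$. If $a>1$, then by (15) the right side of (16) sums over $k$ to at most $C(R+t_0\|Bz(t_0)\|)$. Lemma 4 completes the proof. ∎

**Remark 1.** We compare Theorem 6 with the earlier results.

- *Estimates.* A nonnegative nonincreasing integrable function $\varphi$ satisfies $\varphi(t)=o(1/t)$ and $\int t\varphi^2dt<\infty$. So in finite dimension, Theorem 6 implies (5) and the pointwise rates of [1], for every norm.
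- *Parameters.* Parts (i) and (ii) include the range $\gamma+1<\alpha\le\gamma+2$, which [1] does not treat. In this range $z$ can have infinite length (Example 1), although $x$ cannot.
- *Explicit correction.* If $B$ is Lipschitz and $b=\beta/\gamma$, eliminating $x$ from (6) gives
$$\ddot z+\frac\alpha t\dot z+b\frac d{dt}Bz+\frac{b(\gamma+1)}tBz=0.$$
Conversely, a solution of this equation determines $x$ through the second equation in (6). Hence (iii) also applies to the systems of [6, 8] with constant time scaling and $\theta=\gamma+1\in(1,\alpha-1)$.
- *Dimension.* The constant in (16) does not depend on the dimension. For $a>1$, inserting $\ell_j\le2R$ gives a dimension-free $O(1/t)$ residual bound.

## 4 Convergence analysis of the inertial algorithm

Let $X$ be a complete metric space with a conical bicombing, and let $T:X\to X$ be nonexpansive with a fixed point $x^*$. For $n\ge n_0\ge1$, consider the scheme
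$$z_{n+1}=[T_nz_n,x_n]_{a_n},\qquad x_{n+1}=[x_n,z_{n+1}]_{g_n},\qquad\text{where } T_nw:=[w,Tw]_{\lambda_n}. \tag{17}$$
The coefficients lie in $[0,1]$ and satisfy, for some $a,\gamma>0$,
$$a_n=\frac an+O(n^{-2}),\quad g_n=\frac\gamma n+O(n^{-2}),\quad \lambda_{n+1}-\lambda_n=O(n^{-2}),\quad \lambda:=\inf_n\lambda_n>0. \tag{18}$$
The proof of Corollary 8 shows that (4) and (2) are special cases.

**Theorem 7.** *Let $R:=\max\{d(x_{n_0},x^*),d(z_{n_0},x^*)\}$. Suppose that the closed ball about $x^*$ of radius $R$ has $N$ directions. There is a constant $C$, depending only on $N$ and the coefficient sequences, for which the following hold.*

(i) $\displaystyle\sum_{n\ge n_0}\sup_{j\ge n}d(x_j,x_{j+1})\le CR$.

(ii) *$x_n$ and $z_n$ converge to the same fixed point of $T$.*

(iii) *If $a>1$, then* $\displaystyle\sum_{n\ge n_0}\sup_{j\ge n}\big(d(z_j,z_{j+1})+d(z_j,Tz_j)\big)\le CR$.

By Lemma 2, the hypothesis holds in every closed convex subset of a finite-dimensional normed space and in every Hadamard manifold.

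*Proof.* The ball is stable under $T$ and under the bicombing, so we may take $X$ to be this ball. Every term in (i) and (iii) is then at most $4R$. We may therefore increase $n_0$ by any amount depending only on the coefficients. In particular, we assume $n_0\ge a+2$, $a_n\le\lambda/2$ and $g_n\le1/2$.

Write $r(w):=d(w,Tw)$. By Definition 2, each $T_n$ is nonexpansive, and
$$d(w,T_nw)=\lambda_nr(w),\qquad d(T_nw,T_jw)=|\lambda_n-\lambda_j|\,r(w),$$
$$d(x_n,x_{n+1})=\frac{g_n}{1-g_n}d(x_{n+1},z_{n+1}). \tag{19}$$
We also use the bound
$$\prod_{j=n}^{\nu-1}\big(1-c/j+O(j^{-2})\big)\le C(n/\nu)^c\qquad(c>0) \tag{20}$$
for nonnegative factors, which follows from $1+u\le e^u$.

Put $n_k:=2^kn_0$ and
$$Z_k:=\{z_n:n_k\le n\le n_{k+1}\},\qquad S_k:=Z_k\cup\{x_n:n_k\le n\le n_{k+1}\}.$$

*Step 1: the anchor is an average.* Fix $k\ge m$ and $w\in X$. Put $\tau=n_{k-m}$ and $M=\max_{Z([k-m,k])}d(\cdot,w)$. For $\tau\le n<n_{k+1}$,
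$$d(x_{n+1},w)-M\le(1-g_n)\big(d(x_n,w)-M\big).$$
Initially, $d(x_\tau,w)-M\le D([k-m,k])$. By (20), (H1) holds once $C2^{-\gamma m}\le\varepsilon$.

*Step 2: a velocity estimate.* Let $\zeta_{n+1}=[T_n\zeta_n,x_n]_{a_n}$ for $n\ge\tau$. Put
$$\delta_n:=d(\zeta_n,\zeta_{n+1}),\qquad r_n:=r(\zeta_n),\qquad s_n:=d(x_n,\zeta_n)+d(x_n,z_n).$$
Since $d(x_n,T_n\zeta_n)\le s_n+r_n$, we have $|\delta_n-\lambda_nr_n|\le a_n(s_n+r_n)$. Consequently,
$$r_n\le C(\delta_n+s_n/n),\qquad \delta_n\le C(r_n+s_n/n). \tag{21}$$

Compare $\zeta_{n+2}$ and $\zeta_{n+1}$ through the point $[T_n\zeta_n,x_n]_{a_{n+1}}$. This gives
$$\delta_{n+1}\le(1-a_{n+1})\big(\delta_n+|\lambda_{n+1}-\lambda_n|r_n\big)+a_{n+1}d(x_n,x_{n+1})+|a_{n+1}-a_n|(s_n+r_n).$$
By (18), (19) and (21),
$$\delta_{n+1}\le\Big(1-\frac an+\frac C{n^2}\Big)\delta_n+\frac C{n^2}(s_n+s_{n+1}).$$
This is a moving-anchor version of the recursion in [16]. Iterating it and using (20) and (21), we obtain for $\nu\ge\tau$
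$$\delta_\nu+r_\nu\le C\Big[\Big(\frac\tau\nu\Big)^a\Big(r_\tau+\frac{s_\tau}\tau\Big)+\frac{s_\nu}\nu+\nu^{-a}\sum_{n=\tau}^\nu n^{a-2}s_n\Big]. \tag{22}$$

*Step 3: an approximate fixed point near the iterates.* Let $k\ge i+m$ and $p=z_\nu$, with $n_k\le\nu\le n_{k+1}$. Put $D:=D([i,k])$ and $\tau:=n_{k-m}$.

The contraction principle gives a point $\bar y=[T_\tau\bar y,z_\tau]_{1/\tau}$. With $q:=d(\bar y,z_\tau)$, we have $\lambda_\tau r(\bar y)=q/(\tau-1)$. For $\tau\le n\le2\tau$, put $w_n:=d(z_n,\bar y)$, so that $w_n\ge q-D$. For $\tau\le n<2\tau$,
$$\begin{aligned}d(z_{n+1},T_\tau\bar y)&\le(1-a_n)\big(w_n+|\lambda_n-\lambda_\tau|r(\bar y)\big)+a_n\big(D+w_n+r(\bar y)\big)\\&\le w_n+\frac{CD}\tau+\frac{Cq}{\tau^2}.\end{aligned}$$
The definition of $\bar y$ gives $w_{n+1}\le(1-1/\tau)d(z_{n+1},T_\tau\bar y)+D/\tau$. Hence
$$w_{n+1}-w_n\le-\frac q\tau+\frac{C_0D}\tau+\frac{C_0q}{\tau^2},$$
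where $C_0$ depends only on the constants in (18). Summing gives $-D\le-q+C_0D+C_0q/\tau$. We may assume $n_0\ge2C_0$, and then
$$q\le CD,\qquad r(\bar y)\le CD/\tau.$$

Start the sequence of Step 2 at $\zeta_\tau=\bar y$. Since $d(\zeta_{n+1},z_{n+1})\le(1-a_n)d(\zeta_n,z_n)$, we get $d(\zeta_n,z_n)\le C(\tau/n)^aD$.

The constants so far do not depend on $m$. We can therefore fix $m$ so that (H1) holds and $y:=\zeta_\nu$ satisfies $d(y,p)\le\varepsilon D$. Since $s_n\le CD$ for $\tau\le n\le\nu$, (22) gives $r(y)\le CD/\tau$. With $m$ fixed, this means
$$n_kr(y)\le CD. \tag{23}$$

*Step 4: the distance to $y$ has bounded variation.* For $n_i\le n\le n_k$, put
$$f_n:=d(x_n,y),\qquad h_n:=d(z_n,y),\qquad e_n:=h_n-f_n.$$
Then $0\le f_n,h_n\le2D$ and $|e_n|\le D$. By (17),
$$f_{n+1}-f_n\le\frac{g_n}{1-g_n}e_{n+1},\qquad h_{n+1}-h_n\le-a_ne_n+r(y).$$
Set $c_n:=CD/n^2+r(y)$, with $C$ large enough. By (18), there are $\pi_n,\pi_n'\ge0$ such that
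$$f_{n+1}-f_n=\frac\gamma{n+1}e_{n+1}+c_n-\pi_n,\qquad h_{n+1}-h_n=-\frac ane_n+c_n-\pi_n'. \tag{24}$$

All sums in the rest of this step run over $n_i\le n<n_k$. By (23), $\sum c_n\le CD$. Multiply the first equation in (24) by $a$ and the second by $\gamma$, then add and sum. The terms in $e$ telescope, so $\sum(\pi_n+\pi_n')\le CD$.

Subtracting the equations instead gives
$$\Big(1+\frac\gamma{n+1}\Big)e_{n+1}=\Big(1-\frac an\Big)e_n+\pi_n-\pi_n'.$$
Thus $|e_{n+1}|\le(1-a/n)|e_n|+\pi_n+\pi_n'$, and so $\sum|e_n|/n\le CD$. Returning to (24),
$$V_y([i,k-1])\le\sum\Big(|f_{n+1}-f_n|+|h_{n+1}-h_n|+\frac{2|e_n|}n\Big)\le CD.$$
The first inequality holds as in Theorem 6, because $1/n$ sums to at least $1/2$ over each dyadic block. This proves (H2).

*Step 5: conclusion.* Proposition 3 gives $\sum_k\ell_k\le CR$. Part (i) follows from (19) and Lemma 4.

As in Theorem 6, $x_n$ and $z_n$ have a common limit. Applying (21) with $\zeta=z$ shows that $r(z_n)\to0$, which proves (ii).

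Finally, (22) with $\zeta=z$ and $\tau=n_0$ gives, for $n_k\le n<n_{k+1}$,
$$n_k\big(d(z_n,z_{n+1})+r(z_n)\big)\le C\Big(2^{(1-a)k}R+\sum_{j\le k}2^{(1-a)(k-j)}\ell_j\Big).$$
If $a>1$, the right side sums over $k$ to at most $CR$. Lemma 4 proves (iii). ∎

**Corollary 8.** *The following statements hold, with $n_0$ sufficiently large in terms of the parameters.*

(a) *Let $\mathcal A$ be a maximally $\rho$-comonotone operator with a zero on a Euclidean space. Let $\eta>\max\{-\rho,0\}$ and $0<\beta<2(\rho+\eta)\gamma$. Then algorithm (4), with $B=\mathcal A_\eta$, satisfies Theorem 7(i) and (ii) if $\alpha>\gamma+1$. If $\alpha>\gamma+2$, it also satisfies*
$$\sum_n\sup_{j\ge n}\|\mathcal A_\eta z_j\|<\infty.$$

(b) *Let $T$ be a nonexpansive map with a fixed point on any finite-dimensional normed space. If $1<\theta<\alpha$, the iterates of (2) converge to a fixed point. If $1<\theta<\alpha-1$, then*
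$$\sum_n\sup_{j\ge n}\big(\|z_{j+1}-z_j\|+\|z_j-Tz_j\|\big)<\infty.$$

*Proof.* (a) Put $T=Id-2(\rho+\eta)\mathcal A_\eta$. The definition of $z_{n+1}$ gives $z_{n+1}=x_n+\frac{n+1+\gamma}\gamma(x_{n+1}-x_n)$. Substituting (4) yields (17) with
$$1-a_n=\Big(1+\frac{1+\gamma}n\Big)\Big(1-\frac\alpha n\Big),\qquad g_n=\frac\gamma{n+1+\gamma},\qquad \lambda_n=\frac\beta{2(\rho+\eta)\gamma(1-\alpha/n)}.$$
For large $n$, these coefficients lie in $[0,1]$ and satisfy (18) with $a=\alpha-\gamma-1$.

(b) Put $a=\alpha-\theta$ and $\gamma=\theta-1$, and define $x_n$ by
$$ax_n:=(n+\sigma)z_{n+1}-(n+\sigma-a)Tz_n.$$
This is the first equation of (17), with $\lambda_n=1$ and $a_n=a/(n+\sigma)$. With $g_n=\gamma/(n+\sigma-a)$, the identity $x_n=(1-g_{n-1})x_{n-1}+g_{n-1}z_n$ becomes
$$(n+\sigma)z_{n+1}-(n+\sigma-a)Tz_n=(n+\sigma-\theta)z_n-(n+\sigma-\alpha)Tz_{n-1},$$
which is (2). Theorem 7 applies in both cases. ∎

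## 5 Examples

**Example 1 (both thresholds in Theorem 6 are sharp).** Let $X=\mathbb C$, $Bz=iz$ and $\beta=\gamma$, and let $a$ be any real number. The system (6) is linear. Its matrix has bounded variation and tends to $\operatorname{diag}(0,-i)$. Its eigenvalues are $-\gamma/t+O(t^{-2})$ and $-i-a/t+O(t^{-2})$.

Levinson's theorem on asymptotic integration [23, Chapter 3, Theorem 8.1] therefore gives a solution
$$(x(t),z(t))=t^{-a}e^{-it}\big((0,1)+o(1)\big).$$
Along it, $|\dot x(t)|\sim\gamma t^{-a-1}$ and $|\dot z(t)|\sim|Bz(t)|\sim t^{-a}$. So $x$ has infinite length if $\alpha\le\gamma+1$. If $\alpha\le\gamma+2$, then $z$ has infinite length and the residual is not integrable.

**Example 2 (summability is the best possible guarantee).** Let $(r_n)_{n\ge0}$ be positive, nonincreasing and summable, and put $p_n=\sum_{j\ge n}r_j$. Define $T:\mathbb R\to\mathbb R$ by $Tp_n=p_{n+1}$ and linear interpolation. Extend it by $Tu=u$ for $u\le0$ and $Tu=u-r_0$ for $u\ge p_0$.

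All slopes lie in $[0,1]$. Hence $T$ is nonexpansive, and both $T$ and $Id-T$ are nondecreasing.

Consider any Mann-type iteration, possibly adaptive, that is, any sequence with
$$u_0=p_0,\qquad u_{n+1}\in\operatorname{conv}\{u_0,Tu_0,\dots,Tu_n\}.$$
Induction gives $u_n\ge p_n$, and so $|u_n-Tu_n|\ge r_n$ for all $n$.

The scheme (17) with $x_{n_0}=z_{n_0}$ is of this type, counting from $n_0$. Combined with Theorem 7, this characterizes its rates for $a>1$. A positive nonincreasing sequence bounds its residuals from below on some finite-dimensional problem if and only if the sequence is summable.

**Example 3 (finite dimension is necessary).** On $\ell^2$, take $B=\operatorname{diag}(\mu_j)$ with $0<\mu_j\le1$. Start (3) at $x(t_0)=(1/j)_{j\ge1}$ with zero velocity.

Each coordinate tends to zero, by Theorem 6 in dimension one. On a fixed time interval, it stays arbitrarily close to its initial value if $\mu_j$ is small enough. We can thus choose $\mu_j$ and times $t_0=s_0<s_1<\cdots$ inductively so that the $j$-th coordinate is at least $2/(3j)$ at $s_{j-1}$ and at most $1/(3j)$ at $s_j$. The length of $x$ is then at least $\sum_j1/(3j)=\infty$.

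The residual is not integrable either. Indeed, $\frac d{dt}(t^\alpha\dot x)=-\beta t^{\alpha-1}Bz$ implies $\int\|\dot x\|\,dt\le\frac\beta{\alpha-1}\int\|Bz\|\,dt$.

**Example 4 (undiscounted games, and failure of a fixed anchor).** The Shapley operator of a stochastic game with finitely many states preserves order and commutes with the addition of constants. It is therefore nonexpansive for the maximum norm. Corollary 8(b) applies whenever it has a fixed point, with no aperiodicity assumption and no finiteness or definability assumption on the action sets.

Halpern's iteration can fail for maps with these two properties, much as discounted solutions can fail to converge [24]. Put
$$\psi(s)=s\big(\tfrac12+\tfrac14\sin\log|s|\big),\quad \psi(0)=0,\qquad T(v,w)=\big(w+\psi(v-w)\big)(1,1).$$
Since $0<\psi'<1$ away from the origin, $T$ preserves order. It also commutes with the addition of constants and fixes the diagonal.

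Run $u_{n+1}=\frac1{n+2}u_0+\frac{n+1}{n+2}Tu_n$ from $u_0=(1,0)$, and write $u_n=(v_n,w_n)$. Induction gives $v_n-w_n=1/(n+1)$ and
$$w_n=\frac1{n+1}\sum_{j=1}^n\Big(\frac12-\frac14\sin\log j\Big)=\frac12-\frac18(\sin\log n-\cos\log n)+o(1).$$
So $u_n$ diverges. Its residuals satisfy $\|u_n-Tu_n\|_\infty\ge1/(2n+2)$ and are not summable. On the same problem, (17) with $a>1$ converges with finite length and summable residuals.

## 6 Conclusion

In finite dimension, the implicit Newton-like system has trajectories of finite length for every continuous accretive operator with a zero exactly when $\alpha>\gamma+1$. Its residuals are always integrable exactly when $\alpha>\gamma+2$. The positive results carry over to the discrete algorithms, whose analysis uses only convexity of the distance and a bound on the number of directions.

Two points remain open. Our length constant is doubly exponential in the dimension, and we do not know its true growth. Also, the operator in Example 1 is not cocoercive, so that example does not decide whether the thresholds can be lowered for cocoercive operators in a fixed dimension.
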